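# GREEDY BARRIERS AND VIRTUAL EXCHANGE FOR MULTI-TARGET DESIGN IN GAUSSIAN POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurements can be worth far more together than apart, and known constructions make this joint value inaccessible to greedy selection. We study pools with no planted structure: $n$ independent centred Gaussian candidates with an arbitrary known covariance. The barrier persists. In dimension $2d$, thirteen measurements can have polynomially smaller risk than $d/2$ greedy purchases. Nevertheless, all of the joint value can be recovered efficiently. For $m$ prediction targets, a polynomial-time algorithm reads the pool once, buys $O(k+m)$ measurements, and with high probability has total risk no larger than that of the best batch of size $k$. For any number of targets, including Bayesian A- and V-optimal design, $O(k/\varepsilon)$ measurements give risk within a factor $1+\varepsilon$. The constants do not depend on the dimension, covariance, prior, noise level or pool size. For one target we determine the exact asymptotic budget factor of one-pass selection: it is $\max_{t>0}(1-e^{-t})(1+1/t)\approx1.2984$. The factor tends to one when the signal-to-noise ratio is subpolynomial in $n/k$.

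## 1 INTRODUCTION

Batch active learning and optimal experimental design ask which $k$ of $n$ available measurements best predict a set of targets. A batch may cancel nuisance components that dominate each of its members, so its value need not be visible one measurement at a time. Anonymous (2027) constructs designs where this effect defeats greedy selection and small exchanges, and solves one family exactly by recovering planted pairs. Two questions remain. Do such barriers occur when nothing is planted? Can an efficient algorithm recover joint value when there is no hidden structure to find?

We answer both for Gaussian pools. Greedy selection can need an unbounded multiple of the optimal budget (Theorem 3.1). Yet for $m$ targets, one pass over the pool produces with high probability a batch $\widehat S$ satisfying

$$|\widehat S|\le C(k+m),\qquad R(\widehat S)\le\min_{|S|\le k}R(S),$$

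where $R$ is the total posterior variance and $C$ is an absolute constant (Theorem 4.1). For one target, Theorems 3.2 and 5.1 identify the best constant available to a one-pass rule.

The algorithm starts with *virtual* measurements, whose information matrix is a multiple of the pool covariance. It exchanges them for real candidates without ever increasing the risk. A structure theorem supplies the comparison with exhaustive search: every batch in the pool beats a given amount of virtual information in only a few target directions, and the costs of these directions add.

**Position within experimental design and sparse approximation.** On arbitrary pools, the risk ratio of greedy A/V-optimal design grows linearly with the largest initial leverage, and this is tight (Mussmann, 2026). In the noiseless limit, allowing a constant multiple of the budget does not remove worst-case hardness (Foster et al., 2015). Rounding methods need a budget of the order of the dimension or an effective dimension (Allen-Zhu et al., 2021; Nikolov et al., 2022; Dereziński et al., 2020). We assume a distribution for the pool and impose no such conditions.

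The closest average-case results concern one noiseless target and an isotropic dictionary. There, successive approximation attains the Gaussian rate-distortion function (Venkataramanan et al., 2014). Nakanishi-Ohno et al. (2016) analyse exhaustive search by the replica method and find numerically that orthogonal matching pursuit falls short. Two of our tools have precedents. Trading a shift of a matrix against a rank-one update resembles the barrier method of Batson et al. (2012). Averaging over spheres to bound the probability of extreme eigenvalues is in the spirit of Guionnet & Husson (2020).

## 2 GAUSSIAN POOLS AND VIRTUAL EXCHANGE

Candidate $i$ returns $x_i^\top\beta$ plus independent $N(0,1)$ noise, where $\beta\sim N(0,I_d)$. The targets are the columns of $Q\in\mathbb R^{d\times m}$. With $M_S=\sum_{i\in S}x_ix_i^\top$, put

$$R(S)=\operatorname{tr}Q^\top(I+M_S)^{-1}Q,\qquad \mathrm{OPT}_k=\min_{|S|\le k}R(S).$$

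**Definition 2.1** (Gaussian pool)**.** The candidates are $x_i=\Sigma^{1/2}z_i$, where $z_1,\dots,z_n$ are independent $N(0,I_d)$ vectors. The matrices $\Sigma\succeq0$ and $Q$ are fixed and known. A *one-pass rule* buys or discards each candidate before seeing the next.

Whitening reduces any Gaussian prior, positive noise level and fixed set of earlier observations to this form. We take $\Sigma$ diagonal, with entries $\sigma_1\ge\sigma_2\ge\cdots$, and set $\sigma_a=0$ for $a>d$. Write

$$L=\log\frac nk,\qquad J_p(u)=u+\sum_{a>p}\log(1+u\sigma_a),\qquad N(u)=u+\sum_a\frac{u\sigma_a}{1+u\sigma_a}.$$

Each $J_p$ is an increasing bijection of $[0,\infty)$, and $N(u)\le p+J_p(u)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Running times count real arithmetic operations, eigendecompositions and solutions of monotone scalar equations.

A *virtual mass* $u$ contributes the information matrix $u\Sigma$. The first lemma bounds the chance that one real candidate can replace a given mass.

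**Lemma 2.2** (Exchange probability)**.** *Let $H\succ0$ and $\Delta>0$ satisfy $\Delta+\log\det(H+\Delta\Sigma)-\log\det H\le\Lambda$. For any $q$ and $x\sim N(0,\Sigma)$,*

$$\Pr\big[q^\top(H+xx^\top)^{-1}q\le q^\top(H+\Delta\Sigma)^{-1}q\big]\ge\pi(\Lambda):=\frac{c\,e^{-\Lambda/2}}{\sqrt{1+\Lambda}}.$$

*Proof.* Put $g=(H+\Delta\Sigma)^{-1}q$ and $h=\Sigma^{1/2}g$. The right side of the event equals $g^\top Hg+\Delta\|h\|^2$. If $h=0$, the event is certain. Otherwise write $x=\Sigma^{1/2}z$ with $z=\zeta h/\|h\|+z_\perp$ and $z_\perp\perp h$. Set $x_\perp=\Sigma^{1/2}z_\perp$ and $w=\Delta\|h\|/\zeta$. Then $q-wx=Hg-wx_\perp$ and $g^\top x_\perp=0$. The variational formula for ridge risk gives

$$q^\top(H+xx^\top)^{-1}q\le w^2+(q-wx)^\top H^{-1}(q-wx)=g^\top Hg+\Delta\|h\|^2\,\frac{Y}{\zeta^2},$$

where $Y=\Delta(1+x_\perp^\top H^{-1}x_\perp)$ is independent of $\zeta$. It suffices that $\zeta^2\ge Y$.

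Let $\alpha_a$ be the eigenvalues of $\Delta\Sigma^{1/2}H^{-1}\Sigma^{1/2}$ compressed to $h^\perp$. Interlacing gives $\Delta+\sum_a\log(1+\alpha_a)\le\Lambda$, so $\mathbb Ee^{-Y/2}\ge e^{-\Lambda/2}$. Under the law tilted by $e^{-Y/2}$, the mean of $Y$ is $\Delta+\sum_a\alpha_a/(1+\alpha_a)\le\Lambda$. Now use $\Pr[\zeta^2\ge y]\ge ce^{-y/2}(1+y)^{-1/2}$ and Jensen's inequality under the tilted law. □

Define the cost of removing mass $u$ at batch $S$ by

$$\Psi(S,u)=u+\log\det(I+M_S+u\Sigma)-\log\det(I+M_S).$$

It increases strictly with $u$, vanishes at $u=0$, and does not increase when $S$ grows.

**Algorithm 1** Virtual exchange

**Require:** target $q$, mass $s>0$, step $\Lambda>0$, current batch $S$

1. Set $u\leftarrow s$.
2. Find $u'$ with $\Psi(S,u')=\max\{\Psi(S,u)-\Lambda,0\}$.
3. Read new candidates until one satisfies $q^\top(I+M_S+xx^\top+u'\Sigma)^{-1}q\le q^\top(I+M_S+u\Sigma)^{-1}q$.
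4. Add it to $S$ and set $u\leftarrow u'$. Return to step 2 if $u>0$.

**Proposition 2.3** (Exchange guarantee)**.** *On an unlimited stream, Algorithm 1 makes at most $\lceil\Psi(S,s)/\Lambda\rceil$ purchases and ends with risk at most $q^\top(I+s\Sigma)^{-1}q$ for $q$. Given the past, each candidate read is accepted with probability at least $\pi(\Lambda)$.*

*Proof.* Step 3 never increases the risk computed with the virtual mass, and the final mass is zero. Every purchase except the last lowers $\Psi$ by at least $\Lambda$. For the acceptance probability, apply Lemma 2.2 with $H=I+M_S+u'\Sigma$ and $\Delta=u-u'$. □

Thus $n'$ candidates suffice for $K$ purchases except with probability at most $\Pr[\mathrm{Bin}(n',\pi(\Lambda))<K]$.

## 3 GREEDY AND ONE-PASS BARRIERS

Both lower bounds use one unit target $q$ and the inequality $R(S)\ge\operatorname{dist}(q,\operatorname{span}\{x_i:i\in S\})^2$.

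### 3.1 GREEDY SELECTION FAILS WITHOUT PLANTED STRUCTURE

Greedy selection repeatedly buys the candidate, from the whole remaining pool, that most reduces the exact risk.

**Theorem 3.1** (Greedy barrier)**.** *Fix an even $d$ and put $\epsilon=n^{-4/d}$. In dimension $2d$, let $\Sigma=\operatorname{diag}(\epsilon^{-4}I_d,\epsilon^{-2}I_d)$ and let $q$ be a unit vector in the second block. With probability tending to one as $n\to\infty$, Algorithm 1 attains risk at most $n^{-8/d}$ with at most 13 purchases, whereas greedy selection has risk at least $(\log n)^{-4d}$ after $d/2$ purchases.*

*Proof.* Take $s=1$ and $\Lambda=1.9\log n$. Then $\Psi(\varnothing,1)=(24+o(1))\log n$ and $n\pi(\Lambda)\to\infty$. Proposition 2.3 gives the first assertion.

*Greedy purchases lie in a small set.* Write $x=\epsilon^{-2}(b,\epsilon y)$, with $b,y$ standard Gaussian in $\mathbb R^d$. For a fixed batch $S$ with $|S|<d/2$, put $H=I+M_S$. The gain of $x$ is $(x^\top H^{-1}q)^2/(1+x^\top H^{-1}x)$. Let $\mathcal T_S$ be its superlevel set of probability $(\log n)^2/n$.

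Such sets are defined by quadratic inequalities, so their VC dimension $V$ depends only on $d$. A sample of size $CV\gamma^{-1}\log(1/(\gamma\delta))$ meets every set of probability at least $\gamma$ in the class, except with probability $\delta$ (Haussler & Welzl, 1987). Apply this to $d$ disjoint blocks of $\lfloor n/d\rfloor$ candidates. With probability tending to one, every $\mathcal T_S$ contains at least $d$ candidates, so every greedy purchase lies in the current $\mathcal T_S$.

*That set barely constrains the second block.* Let $b_\perp$ be the part of $b$ orthogonal to $\{b_i:i\in S\}$. Let $y_\perp$ be the part of $y$ orthogonal to $q$ and $\{y_i:i\in S\}$. Both have dimension at least $d/2$. On these subspaces $H$ is the identity, and $H^{-1}q$ is orthogonal to them. Conditionally on the other components of $x$, the set $\mathcal T_S$ therefore has the form $\{\|b_\perp\|^2+\epsilon^2\|y_\perp\|^2\le\rho\}$.

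Put $\eta=(\log n)^{-3}$ and $\mathcal B_S=\mathcal T_S\cap\{\|y_\perp\|\le\eta\}$. The distribution function $F$ of $\|b_\perp\|^2$ satisfies $F(\rho)\le2^{d/2}F(\rho/2)$. If $\rho\ge2\epsilon^2$, the conditional probability of $\mathcal T_S$ is at least $F(\rho/2)\Pr[\|y_\perp\|\le1]$, while that of $\mathcal B_S$ is at most $\eta F(\rho)$. If $\rho<2\epsilon^2$, that of $\mathcal B_S$ is at most $F(2\epsilon^2)\le C_dn^{-2}$. Hence $\Pr[\mathcal B_S]\le C_d/(n\log n)$.

Until candidate $i$ is bought, greedy selection agrees with its run on the pool without $i$, and that run is independent of $x_i$. A union bound over candidates and steps shows that, with probability tending to one, no purchase lies in the current $\mathcal B_S$.

*The target stays far from the span.* Each purchase now has $\|y_{i,\perp}\|>\eta$. Also $\max_i\|y_i\|^2\le3\log n$ with probability tending to one. Project onto the second block and compare Gram determinants:

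$$R(S)\ge\frac{\det\operatorname{Gram}(q,(y_i)_{i\in S})}{\det\operatorname{Gram}((y_i)_{i\in S})}\ge\prod_{i\in S}\frac{\|y_{i,\perp}\|^2}{\|y_i\|^2}\ge(\log n)^{-4d}.\qquad\square$$

### 3.2 ONE PASS NEEDS EXTRA BUDGET

Put $c_*=\max_{t>0}(1-e^{-t})(1+1/t)\approx1.2984$, attained at $t_*\approx1.793$.

**Theorem 3.2** (One-pass lower bound)**.** *Fix $\kappa<c_*$ and a sufficiently large $k$. There are isotropic pools, one for each $n$, on which every one-pass rule with at most $\kappa k$ purchases has risk larger than $\mathrm{OPT}_k$ with probability tending to one as $n\to\infty$. The rule may be randomised and computationally unbounded.*

*Proof.* Take $d=k+\lceil k/t_*\rceil$ and $K=\lfloor\kappa k\rfloor$. For large $k$ we have $K<d-1$, and we can choose $\gamma$ with

$$\sum_{i=1}^K\frac1{d-i}<\gamma<\frac k{d-k}.$$

Indeed, the outer quantities tend to $-\log(1-\kappa t_*/(1+t_*))$ and $t_*$, and the first limit is smaller because $\kappa<c_*$. Put $\delta=n^{-\gamma}$. A uniform subspace of codimension $e$ passes within $\eta\le1/2$ of a fixed unit vector with probability of order $\eta^e$, with constants depending only on the dimensions.

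*One-pass progress.* After $i<K$ purchases, a fresh candidate would multiply the distance from $q$ to the span by a factor below $\eta$ with probability at most $C_d\eta^{d-i-1}$. With probability tending to one, no arriving candidate offers a factor below $(n\log n)^{-1/(d-i-1)}$. The final distance then exceeds $2\delta$ for large $n$.

*The best batch.* Call a $k$-set good if its span is within $\delta$ of $q$, while the span of each proper subset is at distance at least $c_d$. Conditionally on the span, the vectors have a rotation-invariant law inside it. For small $c_d>0$, a $k$-set is therefore good with probability of order $\delta^{d-k}$. The expected number of good sets diverges.

For two distinct $k$-sets, condition on their common vectors. If both sets are good, these vectors span a space at distance at least $c_d$ from $q$. The two completions are independent, so the joint probability is at most $C_d\delta^{2(d-k)}$. Only an $O_k(1/n)$ fraction of pairs overlap. By Chebyshev's inequality, a good set exists with probability tending to one.

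Finally, for $\Sigma=\sigma I$, each $R(S)$ tends to the squared distance as $\sigma\to\infty$. Choose $\sigma=\sigma(n)$ large enough that $\mathrm{OPT}_k\le2\delta^2$ with probability tending to one. □

## 4 MATCHING THE GLOBAL OPTIMUM FOR MANY TARGETS

**Theorem 4.1** (Constant budget factor)**.** *There are an absolute constant $C$ and polynomial-time one-pass rules with the following guarantees. Each holds with probability at least $1-e^{-k}$, for all $n,d,m,k,\Sigma$ and $Q$.*

*(a) The batch has size at most $C(k+m)$ and risk at most $\mathrm{OPT}_k$.*

*(b) Given $\varepsilon\in(0,1]$, the batch has size at most $Ck/\varepsilon$ and risk at most $(1+\varepsilon)\mathrm{OPT}_k$.*

### 4.1 HOW MANY DIRECTIONS CAN BEAT A VIRTUAL MASS?

Define the gain matrix $G(M)=Q^\top[I-(I+M)^{-1}]Q$. It increases with $M$ in Loewner order, and $R(S)=\operatorname{tr}Q^\top Q-\operatorname{tr}G(M_S)$. Let

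$$\iota_u(S)=\text{the number of positive eigenvalues of }G(M_S)-G(u\Sigma).$$

This index is nonincreasing in $u$. Assume in this subsection that $m\le k$ and $L\ge1$, and put $p=k+m$.

**Lemma 4.2** (Costs add across directions)**.** *For each $u>0$ there is an event $\mathcal E_u$ of probability at least $1-e^{-3kL}$ with the following property. Let $\theta\in[1/2,1)$, $r\le m$ and $u_1,\dots,u_r>0$. The probability that all $\mathcal E_{u_j}$ hold and some $k$-batch has $\iota_{u_j}(S)\ge j$ for every $j\le r$ is at most*

$$\binom nk\prod_{j=1}^re^{-\theta J_p(u_j)/2}\left(\frac{C\,(J_p(u_j)+k+L)}{(1-\theta)k}\right)^{k/2}.$$

The proof is in Appendix A.2. For a large absolute constant $C_0$, define scales and gain matrices by

$$J_p(s_\ell)=2^\ell C_0k,\qquad G_\ell=G(s_\ell\Sigma),\qquad\ell=0,1,\dots$$

Write $\operatorname{top}_r$ for the sum of the $r$ largest eigenvalues.

**Theorem 4.3** (Structure of every batch)**.** *With probability at least $1-2e^{-kL}$, every $k$-batch $S$, with $r_\ell=\iota_{s_\ell}(S)$, satisfies*

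$$\sum_\ell2^\ell r_\ell\le L,\qquad\operatorname{tr}G(M_S)\le\operatorname{tr}G_0+\sum_\ell\operatorname{top}_{r_\ell}(G_{\ell+1}-G_\ell).\tag{1}$$

*Proof.* Let $\ell_*$ be the least integer with $2^{\ell_*}>L$. The events $\mathcal E_{s_\ell}$, $\ell\le\ell_*$, all hold except with probability $e^{-kL}$.

If the first inequality fails, it already fails for the sum over $\ell\le\ell_*$, because $r_\ell$ is nonincreasing. For $j\le r_0$, let $\ell(j)$ be the largest $\ell\le\ell_*$ with $r_\ell\ge j$. That partial sum equals $\sum_j(2^{\ell(j)+1}-1)$, so $T:=\sum_j2^{\ell(j)}>L/2$.

Apply Lemma 4.2 with $\theta=1/2$ and $u_j=s_{\ell(j)}$. Since $(J+k+L)/k\le(1+J/k)(1+L/k)$, the $j$th factor is at most $\exp(-J_p(u_j)/8+L/2)$ when $C_0$ is large. There are at most $k$ factors, and $\binom nk\le e^{2kL}$. At most $2^T$ sequences $\ell(\cdot)$ have total $T$. For large $C_0$, the resulting probability is at most

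$$\sum_{T>L/2}2^T\exp\big(5kL/2-C_0kT/8\big)\le e^{-kL}.$$

For the second inequality, let $\lambda(j)$ be the least $\ell$ with $r_\ell<j$. The form $G(M_S)-G_{\lambda(j)}$ is nonpositive on a subspace of dimension at least $m-j+1$. For $j=m,m-1,\dots,1$, choose a unit vector $v_j$ in that subspace orthogonal to those already chosen. Then

$$\operatorname{tr}G(M_S)\le\sum_jv_j^\top G_{\lambda(j)}v_j=\operatorname{tr}G_0+\sum_\ell\sum_{j\le r_\ell}v_j^\top(G_{\ell+1}-G_\ell)v_j.$$

Ky Fan's maximum principle bounds each inner sum. □

### 4.2 ATTAINING THE BOUND

A few unselected candidates provide the first term in (1). They also make the remaining exchanges affordable at every noise level.

**Lemma 4.4** (Initial batch)**.** *In the setting of Section 4.1, let $S_0$ consist of $C_1k$ independent candidates, for a sufficiently large absolute integer $C_1$. With probability at least $1-e^{-k}/2$,*

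$$G(M_{S_0})\succeq G_0,\qquad\Psi(S_0,s_\ell)\le C2^\ell k\quad\text{for every }\ell.$$

Appendix A.4 proves the lemma.

*Proof of Theorem 4.1.* (a) Replace $k$ by $\max\{k,m\}$, which can only lower $\mathrm{OPT}_k$. Let $L_0$ be a large absolute constant. If $n\le e^{L_0}k$, buy the whole pool. Otherwise proceed as follows.

1. Buy the first $C_1k$ candidates.
2. Choose integers $0\le\rho_\ell\le m$ maximising $\sum_\ell\operatorname{top}_{\rho_\ell}(G_{\ell+1}-G_\ell)$ subject to $\sum_\ell2^\ell\rho_\ell\le L$. This is a knapsack problem of capacity $\lfloor L\rfloor$, solved by dynamic programming.
3. Let $V_\ell$ be the span, over all $\ell'\ge\ell$, of the top $\rho_{\ell'}$ eigenvectors of $G_{\ell'+1}-G_{\ell'}$.
4. For each $\ell$ and each vector $v$ of an orthonormal basis of $V_\ell\cap V_{\ell+1}^\perp$, run Algorithm 1 with $q=Qv$, $s=s_{\ell+1}$ and $\Lambda=L$. Keep all purchases.

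*Risk.* Let $\widehat S$ be the final batch. Proposition 2.3 gives $v^\top G(M_{\widehat S})v\ge v^\top G_{\ell+1}v$ for each vector treated at level $\ell$. On $V_0^\perp$, use $G(M_{\widehat S})\succeq G_0$. Summing over an orthonormal basis,

$$\operatorname{tr}G(M_{\widehat S})\ge\operatorname{tr}G_0+\sum_\ell\operatorname{tr}\big[P_{V_\ell}(G_{\ell+1}-G_\ell)\big]\ge\operatorname{tr}G_0+\sum_\ell\operatorname{top}_{\rho_\ell}(G_{\ell+1}-G_\ell),$$

where $P_V$ is the orthogonal projector onto $V$. By Theorem 4.3 and step 2, this is at least the gain of every $k$-batch.

*Budget.* There are at most $\rho_\ell$ runs at level $\ell$, and at most $m$ runs in total. Since $\Psi$ does not increase with the batch, the number of purchases is at most

$$C_1k+m+\sum_\ell\rho_\ell\frac{C2^{\ell+1}k}{L}\le C_2k,$$

where $C_2$ does not depend on $L_0$. At least $n/2$ candidates remain after step 1, and $n\pi(L)/2\ge cke^{L/2}/\sqrt{1+L}\ge100C_2k$ for large $L_0$. By a binomial tail bound, the stream suffices except with probability $e^{-10k}$. The failure probabilities sum to at most $e^{-k}$.

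(b) Rotate the columns of $Q$ so that they are orthogonal, with squared norms $\tau_1\ge\tau_2\ge\cdots$. This preserves $R$. Put $m'=k+\lceil k/\varepsilon\rceil$. If $m\le m'$, use (a). Otherwise apply (a) to the first $m'$ columns.

The gain matrix of a $k$-batch has rank at most $k$, so interlacing gives $\mathrm{OPT}_k\ge\sum_{i>k}\tau_i\ge(k/\varepsilon)\tau_{m'}$. On the discarded columns, that gain matrix has norm at most $\tau_{m'}$ and hence trace at most $k\tau_{m'}\le\varepsilon\,\mathrm{OPT}_k$. Ignoring those columns loses at most this amount. □

## 5 THE EXACT BUDGET FACTOR FOR ONE TARGET

With one target, no initial batch is needed. Each purchase both removes virtual mass and makes later exchanges cheaper. Accounting for both effects matches Theorem 3.2.

**Theorem 5.1** (Optimal one-pass selection)**.** *For every $\delta>0$ there is $k_0$ such that the following holds whenever $k\ge k_0$ and $n/k\ge k_0$. For every $d$, $\Sigma$ and single target $q$, one run of Algorithm 1 returns, with probability at least $1-\delta$, a batch with risk at most $\mathrm{OPT}_k$ and size at most*

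$$\left(\min\Big\{c_*,\ 1+\frac{\log(1+\operatorname{tr}\Sigma)}{2\log(n/k)}\Big\}+\delta\right)k.$$

*Proof.* Fix a small $\eta>0$. Asymptotic notation refers to $k,L\to\infty$, uniformly in $d,\Sigma,q$. Start from the empty batch, with

$$p=k+1,\qquad J_p(s)=2(1+\eta)kL,\qquad\Lambda=2(1-\eta)L,\qquad\bar k=\frac{J_p(s)}\Lambda=\frac{1+\eta}{1-\eta}k.$$

*Risk.* Apply Lemma 4.2 with $r=1$ and $\theta=1-1/L$. Some $k$-batch has risk below $q^\top(I+s\Sigma)^{-1}q$ with probability at most $e^{-3kL}+e^{-\eta kL+O(k\log L)}=o(1)$. Proposition 2.3 attains that risk. Since $n\pi(\Lambda)/k\to\infty$, the stream supplies $O(k)$ purchases with probability $1-o(1)$.

*The bound involving the signal-to-noise ratio.* Concavity and $s\le4kL$ give

$$\Psi(\varnothing,s)=J_0(s)\le J_p(s)+p\log(1+\operatorname{tr}\Sigma)+O(k\log L).$$

Dividing by $\Lambda$ gives the second term of the minimum, up to a factor $1+O(\eta)+o(1)$.

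*The first $K$ purchases.* Put $K=\lceil(c_*+\eta)\bar k\rceil$ and $\underline u=\min\{s,1/\sigma_K\}/\Lambda$, with $1/0=\infty$. Let $S_i,u_i$ be the batch and mass after $i$ purchases. We show that, with probability $1-o(1)$, the mass is at most $\underline u$ within $K$ purchases.

Suppose $u_K>\underline u$. Let $Z_i$ stack the first $i$ purchased vectors $z$, and put

$$W_i(u)=\log\det\big(uI+Z_i\,u\Sigma(I+u\Sigma)^{-1}Z_i^\top\big).$$

Identity (5) in Appendix A.3 gives, for $i<K$,

$$\Lambda=J_0(u_i)-J_0(u_{i+1})-i\log\frac{u_i}{u_{i+1}}+e_i,\qquad e_i=W_i(u_i)-W_i(u_{i+1}).\tag{2}$$

The matrix defining $W_K(u)$ increases with $u$, and so do its successive scalar Schur complements. The function $W_i$ is the sum of the logarithms of the first $i$ of them. Thus $e_i\ge0$ and $\sum_ie_i\le W_K(s)-W_K(\underline u)$.

If $\underline u=s/\Lambda$, this difference is at most $K\log\Lambda$, because the same matrix divided by $u$ decreases with $u$. Otherwise $\underline u\,\sigma_K=1/\Lambda$, and $W_K(\underline u)\ge\log(\det Z_\square)^2-K\log(1+\Lambda)$, where $Z_\square$ is the leading $K\times K$ block of $Z_K$. Each purchased vector has conditional density at most $1/\pi(\Lambda)\le e^L$ relative to the Gaussian law; if the run stops early, extend the sequence by independent vectors. Lemma A.3 with $x=k$ and $N(s)=O(kL)$ then applies. In both cases, with probability $1-o(1)$,

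$$\sum_ie_i=O(k\log L+L\log k)=o(kL).\tag{3}$$

Set $t_i=\Lambda^{-1}\log(s/u_i)$ and $T=t_K$. Define $f(t)=uJ_p'(u)$ at $u=se^{-\Lambda t}$. This function is nonincreasing and has total integral $\bar k$. Since $uJ_0'(u)\le uJ_p'(u)+p$, equation (2) implies

$$1+i(t_{i+1}-t_i)\le\int_{t_i}^{t_{i+1}}(f+p)\,dt+\frac{e_i}\Lambda.$$

Let $j(t)$ interpolate $j(t_i)=i$ linearly, and let $\bar f$ equal the average of $f$ on each interval. On the $i$th interval,

$$j'+j\le\bar f+p+1+\frac{e_i}{\Lambda(t_{i+1}-t_i)}.$$

Multiply by $e^{t-T}$ and integrate over $[0,T]$. The weight increases and $\bar f$ does not, so Chebyshev's integral inequality applies. Using (3) and $p+1\le\bar k$,

$$K\le(1-e^{-T})\Big(\frac{\bar k}T+\bar k\Big)+o(k)\le c_*\bar k+o(k).$$

This contradicts the choice of $K$.

*The remaining purchases.* For $a>K$ we have $\Lambda\underline u\,\sigma_a\le1$. Since also $K\ge p$ and $\Lambda\underline u\le s$,

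$$J_K(\underline u)\le\underline u\Big(1+\sum_{a>K}\sigma_a\Big)\le\frac{2J_K(\Lambda\underline u)}\Lambda\le2\bar k.$$

Lemmas A.2 and A.3 give $\Psi(S_K,\underline u)=O(k\log L+L\log k)$ with probability $1-o(1)$. By Proposition 2.3, the run ends after $o(k)$ further purchases. Taking $\eta$ small completes the proof. □

## 6 CONCLUSION

Greedy barriers arise in Gaussian pools without planted structure. In the same pools, virtual exchange recovers the full value of the best batch with $O(k+m)$ purchases at every noise level, and $O(k/\varepsilon)$ purchases give a $(1+\varepsilon)$-approximation for any number of targets.

The results assume centred Gaussian candidates with known covariance and do not cover factorial grids. The constant in Theorem 4.1 is not optimised, and both barriers let the pool grow at fixed dimension. The constant $c_*$ is optimal among one-pass rules; whether a polynomial-time algorithm that revisits candidates can improve it remains open.

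## A PROOFS

For a batch $S$, let $Z$ stack its vectors $z_i^\top$, and put $X=Z\Sigma^{1/2}$.

### A.1 A NORMAL FORM FOR THE INDEX

**Lemma A.1** (Normal form)**.** *Fix $u>0$ and put $\mu=\operatorname{rank}(\Sigma^{1/2}Q)\le m$. There are orthogonal coordinates $z=(\zeta,\xi)\in\mathbb R^\mu\times\mathbb R^{d-\mu}$ and a diagonal matrix $A$, depending only on $u,\Sigma,Q$, with decreasing entries satisfying $u\sigma_{a+m}\le A_a\le u\sigma_a$. For every batch, $\iota_u(S)$ is the number of negative eigenvalues of*

$$F_u=uI+Z_\xi AZ_\xi^\top-Z_\zeta Z_\zeta^\top,$$

*where $Z_\zeta,Z_\xi$ are the corresponding column blocks of $Z$.*

*Proof.* Both gain matrices vanish on $\ker(\Sigma^{1/2}Q)$. Restrict to its orthogonal complement, where $\Gamma=G(u\Sigma)\succ0$. The matrix

$$\begin{pmatrix}I+XX^\top&XQ\\Q^\top X^\top&\Gamma\end{pmatrix}$$

has positive definite diagonal blocks. Its two Schur complements, $\Gamma-G(M_S)$ and $I+XX^\top-XQ\Gamma^{-1}Q^\top X^\top$, therefore have equally many negative eigenvalues.

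Let $Y=(I+u\Sigma)^{1/2}$ and $V=Y^{-1}\Sigma^{1/2}Q$, and let $\Pi$ project onto the orthogonal complement of the range of $V$. Then $\Gamma=uV^\top V$ and $XQ=ZYV$. Multiplying the second complement by $u$ gives $uI+Z(Y\Pi Y-I)Z^\top$. The matrix $Y\Pi Y$ has $\mu$ zero eigenvalues. Its other eigenvalues are those of $I+u\Sigma$ compressed to a subspace of codimension $\mu$. Diagonalise it and apply interlacing. □

### A.2 COSTS ADD ACROSS DIRECTIONS

*Proof of Lemma 4.2.* Fix $u$, use the coordinates of Lemma A.1, and write $J=J_p(u)$. Put $B=A(I+A)^{-1}$ and $F_u^+=uI+Z_\xi AZ_\xi^\top\succeq F_u$.

*A uniform determinant bound.* Let $\mathcal E_u$ be the event that every $k$-batch satisfies

$$\sum_{i\in S}\xi_i^\top B\xi_i\le2k\operatorname{tr}B+20kL.$$

Since $\mathbb Ee^{\xi^\top B\xi/4}\le e^{\operatorname{tr}B/2}$, it fails with probability at most $\binom nke^{-5kL}\le e^{-3kL}$.

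Each term in the Cauchy–Binet expansion of $\det(I+F_u^+/k)$ involves at most $k$ entries of $A$. Replacing $A$ by $B$ therefore loses at most a factor $\prod_{a\le k}(1+A_a)$. Bound the resulting determinant by the arithmetic–geometric mean inequality, and use $u+\operatorname{tr}B\le N(u)\le J+2k$. On $\mathcal E_u$,

$$\det(I+F_u^+/k)\le D_u:=\Big(\frac{C(J+k+L)}k\Big)^k\prod_{a\le k}(1+A_a).$$

*One direction.* Define $\phi_u(z)=\exp[-\tfrac\theta2(u+\xi^\top A\xi-\|\zeta\|^2)]$. For unit $w\in\mathbb R^k$ we have $\phi_u(Z^\top w)=e^{-\theta w^\top F_uw/2}$. Suppose that $\mathcal E_u$ holds and that a subspace $E$ contains a negative direction of $F_u$. We claim that, for $w$ uniform on its unit sphere,

$$\mathbb E_w\,\phi_u(Z^\top w)\ge C^{-k}D_u^{-1/2}.\tag{4}$$

Diagonalise the compression of $F_u$ to $E$, with eigenvalues $\omega_1<0$ and $\omega_2,\dots,\omega_h$. Consider the unit vectors with $|w_i|\le(k+\omega_i^+)^{-1/2}$ for all $i\ge2$, where $\omega_i^+=\max\{\omega_i,0\}$. They satisfy $w^\top F_uw\le k$. The defining box lies inside the unit ball, so their surface area is at least its volume. The whole sphere has area at most $C^kk^{-(h-1)/2}$. Their relative measure is thus at least $C^{-k}\prod_i(1+\omega_i^+/k)^{-1/2}$. By the Courant–Fischer theorem, $\prod_i(1+\omega_i^+/k)\le\det(I+F_u^+/k)$. This proves (4).

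For standard Gaussian $z$,

$$\mathbb E\phi_u(z)=(1-\theta)^{-\mu/2}e^{-\theta u/2}\prod_a(1+\theta A_a)^{-1/2}.$$

For $a\le k$, use $1+A_a\le2(1+\theta A_a)$. For $a>k$, use $1+\theta A_a\ge(1+u\sigma_{a+m})^\theta$. Then $C^kD_u^{1/2}\,\mathbb E\phi_u(z)$ is at most the factor stated in the lemma.

*Several directions.* Let $(w_1,\dots,w_r)$ be a uniformly random orthonormal frame in $\mathbb R^k$, and put

$$\Phi(S)=\mathbb E_w\prod_{j\le r}\phi_{u_j}(Z^\top w_j).$$

If $\iota_{u_j}(S)\ge j$, the orthogonal complement of any $w_1,\dots,w_{j-1}$ contains a negative direction of $F_{u_j}$. On the event in the lemma, integrate $w_r,w_{r-1},\dots,w_1$ in turn and apply (4). This gives $\Phi(S)\ge\prod_jC^{-k}D_{u_j}^{-1/2}$ for some $k$-batch.

For a fixed batch and frame, the vectors $Z^\top w_j$ are independent standard Gaussians. Hence $\mathbb E\Phi(S)=\prod_j\mathbb E\phi_{u_j}(z)$. Markov's inequality and a union bound over batches finish the proof. □

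### A.3 PURCHASES REMOVE THE COST OF THE STRONGEST DIRECTIONS

Put $B(u)=u\Sigma(I+u\Sigma)^{-1}$. For an ordered batch, let $Z_D$ contain its first $D$ rows and $Z_\square$ the leading $D\times D$ block. Write $W_D(u)=\log\det(uI+Z_DB(u)Z_D^\top)$. Empty determinants equal one. Sylvester's determinant identity gives

$$\Psi(S,u)=J_0(u)+W_{|S|}(u)-|S|\log u-\log\det(I+M_S).\tag{5}$$

**Lemma A.2** (Remaining cost)**.** *Let $|S|\ge p$ and $D=\#\{a\le p:u\sigma_a\ge1\}$. Then*

$$\Psi(S,u)\le J_p(u)+p+W_D(u)-\log(\det Z_\square)^2.$$

*Proof.* Keeping only the first $D$ rows can only increase $\Psi$. For these rows,

$$\det(I+M_S)\ge\det(Z_D\Sigma Z_D^\top)\ge(\det Z_\square)^2\prod_{a\le D}\sigma_a.$$

Substitute in (5), and use $J_0(u)-\sum_{a\le D}\log(u\sigma_a)\le J_p(u)+p\log2$. □

**Lemma A.3** (Determinants of selected rows)**.** *Fix $u>0$ and $1\le D\le d$. Suppose each row, given its predecessors, has density at most $e^b$ relative to $N(0,I_d)$. For $x>0$, with probability at least $1-2e^{-x}$,*

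$$W_D(u)-\log(\det Z_\square)^2\le D\log\frac{C(N(u)+b+x)}D+4b(1+\log D)+4x.$$

*Proof.* The conditional expectation of $e^{z_i^\top B(u)z_i/4}$ is at most $e^{b+\operatorname{tr}B(u)/2}$. Markov's inequality and the arithmetic–geometric mean inequality give $W_D(u)\le D\log(2N(u)+4b+4x)$, except with probability $e^{-x}$.

By Gram–Schmidt, $(\det Z_\square)^2=\prod_{\nu=1}^DY_\nu$. Here $Y_\nu$ is the squared distance of one row from the span of its predecessors, and it would have law $\chi^2_\nu$ under the Gaussian measure. We have

$$\mathbb E(\chi^2_\nu)^{-\nu/4}=2^{-\nu/4}\,\frac{\Gamma(\nu/4)}{\Gamma(\nu/2)}\le(C/\nu)^{\nu/4}.$$

Jensen's inequality therefore bounds the conditional expectation of $Y_\nu^{-1/4}$ by $e^{b/\nu}(C/\nu)^{1/4}$. Multiplying over $\nu$,

$$\mathbb E|\det Z_\square|^{-1/2}\le e^{b(1+\log D)}(C/D)^{D/4}.$$

A second application of Markov's inequality proves the claim. □

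### A.4 THE INITIAL BATCH

We use two standard consequences of Gordon's inequalities and Gaussian concentration (see Davidson & Szarek, 2001). For a standard Gaussian $h\times\mu$ matrix $U$ and $0\preceq A\preceq I$, each of

$$s_{\min}(U)\ge\sqrt h-\sqrt\mu-t,\qquad\|A^{1/2}U\|\le\sqrt{\operatorname{tr}A}+\sqrt\mu+t$$

holds with probability at least $1-e^{-t^2/2}$.

*Proof of Lemma 4.4.* Apply Lemma A.1 at $u=s_0$, and put $N_0=(C_0+2)k\ge N(s_0)$. Then $s_0\le N_0$, at most $2N_0$ entries of $A$ exceed one, and the other entries sum to at most $2N_0$.

Let $E_1\subseteq\mathbb R^{C_1k}$ be the orthogonal complement of the columns of $Z_\xi$ with $A_a>1$. Its dimension is at least $C_1k/2$ for large $C_1$. Let $E_2$ be the span of the columns of $Z_\zeta$ projected onto $E_1$. It has dimension $\mu$ almost surely and is independent of the remaining columns of $Z_\xi$. The two matrix bounds with $t=3\sqrt k$ show that every unit $w\in E_2$ satisfies

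$$w^\top F_{s_0}w\le N_0+\big(\sqrt{2N_0}+4\sqrt k\big)^2-\big(\sqrt{C_1k/2}-4\sqrt k\big)^2<0$$

when $C_1$ is large. Thus $G(M_{S_0})-G_0$ has $\mu$ positive eigenvalues. Its rank is at most $\mu$, so it is positive semidefinite.

For the second assertion, apply Lemmas A.2 and A.3 at $u=s_\ell$, with $b=0$ and $x=2^\ell C_0k$. The inequalities $D\log(y/D)\le y$ and $N(s_\ell)\le x+2k$ give $\Psi(S_0,s_\ell)\le C2^\ell k$. The total failure probability is at most

$$2e^{-9k/2}+2\sum_{\ell\ge0}e^{-2^\ell C_0k}\le e^{-k}/2.\qquad\square$$
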